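\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink]{cleveref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,sibling=theorem]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPr}[1]{\mathbf{Pr}\left[#1\right]}
\renewcommand{\O}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
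\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Amplify}{\mathsf{Amplify}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\allowdisplaybreaks

\title{No Banach Space of Finite Cotype Is Universal for Sketchable Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the sketching of norms is governed by a single normed space. A family of norms has sketches of constant size and constant approximation exactly when it embeds with bounded distortion into the non-convex space $L_{1/2}$, and recent work on adversarially robust streaming puts forward $L_1$ as the geometry behind both oblivious and robust algorithms. We show that, at constant distortion, neither $L_1$ nor any other nontrivial Banach space can play this role. (1) For every Banach space $U$ of cotype $q<\infty$ and every $\beta<1/q$, there are $n$-dimensional norms that need distortion $\Omega(\log^{\beta}n)$ to embed into $U$, yet have sketches of constant size whose approximation factor depends only on $U$ and $\beta$. Hence a Banach space contains every sketchable family with bounded distortion only if it contains all finite-dimensional norms with bounded distortion. The case $U=L_1$ answers Kwapie\'n's problem in the negative. (2) The dependence on $U$ is necessary. For all $s$ and $D$, one Banach space contains, with distortion $3$, every finite-dimensional norm that has sketches of size $s$ and approximation $D$, and its own finite-dimensional subspaces have sketches of constant size and approximation $\O{sD}$. Both results come from a characterization of sketchable norms by convex functions that are comparable to the exponent of a compound Poisson distribution.
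\end{abstract}

\section{Introduction}
A sketch is a short random summary of a vector from which distances can be estimated. Sketches are the basic tool for processing streams with insertions and deletions, and they are widely used in similarity search~\cite{AMS99,Ind06}. The standard way to sketch a new norm is by reduction: one embeds it into a space that is already known to be sketchable, most often $L_1$. This method is effective because one target serves many problems. It is therefore natural to ask whether one target serves all of them.

\paragraph{Sketchable norms.}
We use the usual threshold formulation of the problem.

\begin{definition}[see \cite{AKR18}]
A finite-dimensional normed space $X$ is \emph{$(s,D)$-sketchable} if there are a random map $\mathsf{sk}:X\to\{0,1\}^s$ and a decoder with the following guarantee. For all $\bx,\by\in X$, given $\mathsf{sk}(\bx)$ and $\mathsf{sk}(\by)$, the decoder distinguishes $\|\bx-\by\|\le1$ from $\|\bx-\by\|>D$ with probability at least $0.9$. A family of spaces is \emph{sketchable} if the same $s$ and $D$ work for all its members.
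\end{definition}

Let $\calS_K$ be the class of finite-dimensional normed spaces that embed linearly into $L_{1/2}$ with distortion at most $K$. Andoni, Krauthgamer and Razenshteyn~\cite{AKR18} proved that a family is sketchable if and only if it lies in some $\calS_K$. The exponent $1/2$ may be replaced by any $p\in(0,1)$, but none of these targets is a normed space. The characterization does not extend to general metrics~\cite{KN19}.

\paragraph{The role of $L_1$.}
There is substantial evidence that the right normed target is $L_1$. An $(s,D)$-sketchable norm of dimension $n$ embeds into $L_1$ with distortion $\O{sD\log n}$, and the logarithm disappears for families closed under $\ell_1$-sums~\cite{AKR18,Kal85}. Whether it always disappears is equivalent to a problem posed by Kwapie\'n in 1969~\cite{Kwa70}: does every Banach space that embeds into $L_0$, the space of random variables with convergence in probability, also embed into $L_1$? The published counterexamples that we know of concern only isometric embeddings~\cite{Kol96,KK04}.

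The same question arises in adversarially robust streaming~\cite{BJWY22}, where updates may depend on earlier outputs. Building on~\cite{GLWYZ26a}, Gribelyuk, Lin, Woodruff, Yu and Zhou~\cite{GLWYZ26b} gave robust turnstile algorithms for $F_p$ with $p\in[0,2]$. They combined these with~\cite{AKR18} to obtain a weak equivalence between robust algorithms and oblivious sketches for norms, and they proposed $L_1$ as the unifying geometry of the two models.

\paragraph{Universal hosts.}
A counterexample for $L_1$ alone would not settle whether such a geometry exists, since a larger space might take its place. The trace class and the iterated spaces $L_p(L_r)$ are natural candidates. We say that a Banach space $U$ \emph{hosts} a family if every member embeds linearly into $U$, with distortion bounded by a constant that may depend on the family. The space $\ell_\infty$ hosts everything, and so it says nothing about sketching. The question is whether any other kind of Banach space hosts every sketchable family.

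\subsection{Our Contributions}
We answer this question in the negative, and we show that a host does exist once the quality of the sketch is fixed.

\paragraph{No universal host.}
A Banach space $U$ has \emph{cotype $q\in[2,\infty)$ with constant $C_U$} if all finite sequences $\bu_1,\ldots,\bu_d\in U$ satisfy
\begin{equation}\label{eq:cotype}
\Big(\sum_{j=1}^d\|\bu_j\|^q\Big)^{1/q}\le C_U\cdot\E_\sigma\Big\|\sum_{j=1}^d\sigma_j\bu_j\Big\|,
\end{equation}
where $\sigma\in\{\pm1\}^d$ is uniform. The spaces $L_p$, $L_p(L_r)$ and the Schatten $p$-classes have finite cotype for $1\le p,r<\infty$. In fact, every Banach space has finite cotype unless it contains all finite-dimensional norms with bounded distortion~\cite{MP76}.

\begin{restatable}[No universal host]{theorem}{thmmain}\label{thm:main}
Let $q\in[2,\infty)$, $C_U\ge1$ and $0<\beta<1/q$. There are constants $K,c>0$ and a separable Banach space $\calX$, all depending only on $q$, $C_U$ and $\beta$, such that:
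\begin{enumerate}
\item $\calX$ embeds linearly into $L_p$ for every $p\in[0,1)$, and into $L_{1/2}$ with distortion at most $K$. In particular, its finite-dimensional subspaces are $(\O{1},\O{K})$-sketchable.
\item For every $n\ge2$, $\calX$ has an $n$-dimensional subspace such that every embedding of it, linear or not, into a Banach space of cotype $q$ with constant $C_U$ has distortion at least $c\log^\beta n$.
\end{enumerate}
\end{restatable}

Taking the host to be $L_1$ gives a negative answer to Kwapie\'n's problem. For hosts that contain $L_1$, the upper bound of~\cite{AKR18} shows that a power of $\log n$ is the right order of growth; we do not determine the best exponent. Taking all hosts into account gives a complete classification.

\begin{restatable}[Classification of hosts]{corollary}{corclass}\label{cor:class}
A Banach space hosts every sketchable family if and only if it hosts the family of all finite-dimensional normed spaces.
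\end{restatable}

\paragraph{Hosts for a fixed sketch quality.}
The approximation factor in \Cref{thm:main} depends on the host. Our second result shows that this is unavoidable, even if the host must itself be sketchable.

\begin{restatable}[Sketchable hosts]{theorem}{thmhost}\label{thm:host}
For every $K\ge1$, there is a separable Banach space $U_K$ that embeds linearly into $L_{1/2}$ with distortion $\O{K}$ and contains every space in $\calS_K$ with distortion at most $3$.
\end{restatable}

Thus all $(s,D)$-sketchable norms fit into one Banach space whose finite-dimensional subspaces are $(\O{1},\O{sD})$-sketchable. The obvious constructions do not achieve this. An $\ell_2$-sum of copies of $\ell_1$ is not sketchable, and by \Cref{thm:main} and \cite[Theorem 1.4]{AKR18}, $\ell_1$-sums do not preserve sketchability either.

\paragraph{Additional applications.}
Together, the two theorems show that sketchable norms form an infinite hierarchy under embeddings of bounded distortion.

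\begin{restatable}[Strict hierarchy]{corollary}{corhier}\label{cor:hier}
There is an absolute constant $C$ such that for every $K\ge1$, some Banach space that embeds into $L_{1/2}$ with distortion $CK$ hosts $\calS_K$, but no Banach space that embeds into $L_{1/2}$ with distortion $K$ hosts $\calS_{CK^2}$.
\end{restatable}

The norms of \Cref{thm:main} are also easy for robust algorithms, in the model of~\cite{GLWYZ26b} where the algorithm has read-only access to an advice string that depends only on the norm.

\begin{restatable}[Robust streaming]{corollary}{corrobust}\label{cor:robust}
For every Banach space $U$ of finite cotype, there is a family of norms on $\R^n$, $n\ge2$, that $U$ does not host, but that can be approximated within a factor depending only on $U$ by adversarially robust turnstile algorithms with advice. The algorithms use $\polylog(n)$ bits of working space on streams of $\poly(n)$ unit updates.
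\end{restatable}

This is consistent with the weak equivalence of~\cite{GLWYZ26b}. It shows that, at constant approximation, the non-convex targets in that reduction cannot be replaced by a fixed normed space of finite cotype.

\subsection{Technical Overview}

\paragraph{Certificates.}
Sample linear functionals $\xi$ from a Poisson process with intensity $\mu$, and add them up with Gaussian weights. The resulting measurement of $\bx$ is typically small exactly when
\[\Phi(\bx)=\int\min\{1,\xi(\bx)^2\}\,d\mu(\xi)\]
is small. The function $\Phi$ is not convex, because it is bounded. However, if $\Phi$ is comparable to a convex function $M$ up to the level $M=1$, then $\{M\le1\}$ is the unit ball of a sketchable norm. We call such a pair a certificate. Certificates on different spaces can be added with no loss in their constants.

\paragraph{Alternating convexity and cotype.}
We use only two properties of the host. First, an average of vectors is no longer than their average length. Second, a random signed sum of $d$ vectors is longer than their average length by a factor of $d^{1/q}/C_U$. Our construction alternates between the two. It maintains a list of \emph{test vectors} in the unit ball. In each round, it takes many copies of the current space and writes each test vector as an average of new vectors, which we call \emph{spikes}. The new test vectors are signed sums of $d$ spikes, divided by $6$. In any host, the average length of the test vectors must then grow by a factor of $d^{1/q}/(6C_U)$ per round.

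\paragraph{Hiding the growth from the sketch.}
To write $\bv$ as an average of $N$ spikes, we view it as a constant function on $N$ positions. A spike takes the value $N\bv$ at one position and vanishes elsewhere. Averaging $\Phi$ over positions charges $\Phi(Nt\bv)/N$ for $t$ times a spike. Since $\Phi$ is bounded, and quadratic near zero, this charge is much smaller than $t$ unless $Nt$ lies in a fixed window of scales. We give the $d$ spikes in a signed sum very different values of $N$. Then at most one of them is in its window, whatever the coefficient $t$ is. So the signed sum costs about as much as one spike, and the same holds for all convex combinations of signed sums.

\paragraph{Keeping the constant fixed.}
Large spikes are now almost invisible, which destroys the comparison with a convex function. We restore it by adding a Huber loss on the non-constant part, with weight $1/d$. This weight is small enough for the signed sums, and it costs a factor $\O{d}$ in the comparison. The main point is that this factor is paid once, and does not multiply over the rounds. Each round passes on the old upper bound with a loss as close to $1$ as we like. It passes on the old lower bound with no loss, provided that we lower the level up to which the bound is claimed. So we start from a high level, and after $m$ rounds we have a certificate with constant $\O{d}$ and a distortion that is exponential in $m$.

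\paragraph{Every sketchable norm has a certificate.}
For \Cref{thm:host}, we start from a stable sketch of the norm. Whenever a convex combination badly violates convexity of $\Phi$, we remove weight from the functionals responsible. If this removed a constant fraction of the total weight, a signed sum of the violations would contradict convexity of the norm itself. So most of the weight survives, and it gives a certificate. Adding the certificates of a dense set of norms gives the host.

\paragraph{Sources of ideas.}
Writing a vector as an average of spikes that a non-convex functional hardly sees goes back to Roberts~\cite{Rob77}; see also Ribe~\cite{Rib79}. Repeatedly enlarging a space by $\ell_1$-type extensions is in the spirit of Pisier~\cite{Pis83}. The link between infinitely divisible laws and Orlicz norms is due to Bretagnolle and Dacunha-Castelle~\cite{BD69}. Our removal argument is modeled on the exhaustion proof of Nikishin's theorem~\cite{Nik72}.

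\section{Preliminaries}

\subsection{Notation}
All spaces are real, and $[n]=\{1,\ldots,n\}$. Vectors and matrices are set in bold, and $\be_r$ is a standard basis vector. A map $T$ has distortion at most $D$ if, after rescaling, $\|\bx-\by\|\le\|T\bx-T\by\|\le D\|\bx-\by\|$ for all $\bx,\by$. We use the same term for the quasi-norms of $L_p$ with $p<1$. The letter $\sigma$ always denotes a vector of signs, which is uniform when it is random. We write $\phi(t)=\min\{1,t^2\}$.

\subsection{Preliminaries for Sketching and Embeddings}
We rely on the following known results.

\begin{theorem}[{\cite[Theorem 1.2]{AKR18}, \cite{Ind06}}]\label{thm:akr}
Every $(s,D)$-sketchable space belongs to $\calS_{\O{sD}}$. Every space in $\calS_K$ is $(\O{1},\O{K})$-sketchable.
\end{theorem}

The first statement is proved in~\cite{AKR18} for the target $\ell_{3/4}$, among others, and $\ell_{3/4}$ embeds isometrically into $L_{1/2}$ by means of stable random variables.

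\begin{theorem}[\cite{MP76}]\label{thm:mp}
A Banach space that does not have finite cotype contains $\ell_\infty^k$ with distortion $2$ for every $k$.
\end{theorem}

\begin{theorem}[{\cite{HM82}, see \cite[Chapter 7]{BL00}}]\label{thm:hm}
If a finite-dimensional normed space embeds into a Banach space $U$ with distortion $D$ by an arbitrary map, then it embeds linearly into $U^{**}$ with distortion $D$.
\end{theorem}

By local reflexivity, $U^{**}$ satisfies \eqref{eq:cotype} whenever $U$ does.

\begin{theorem}[{Hoffmann-J{\o}rgensen, see \cite[Proposition 6.8]{LT91}}]\label{thm:hj}
Let $\Sigma$ be a finite sum of independent symmetric random vectors of norm at most $1$ in a normed space. If $\PPr{\|\Sigma\|>1}\le\frac1{24}$, then $\E\|\Sigma\|\le12$.
\end{theorem}

\subsection{L\'evy Functions and Certificates}
Let $X$ be a finite-dimensional vector space. A \emph{L\'evy function} on $X$ is a function $\Phi(\bx)=\int\phi(\xi(\bx))\,d\mu(\xi)$, where $\mu$ is a finite Borel measure on $X^*$. These functions are closed under nonnegative combinations and under composition with linear maps, and $\Phi(t\bx)$ is nondecreasing in $|t|$. For every $L>0$ they satisfy
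\begin{align}
\Phi(\bx+\by)&\le\left(1+\tfrac1L\right)\Phi(\bx)+(1+L)\,\Phi(\by),\label{eq:triangle}\\
\E_\sigma\,\Phi\Big(\sum_i\sigma_i\bx_i\Big)&\le\sum_i\Phi(\bx_i).\label{eq:signs}
\end{align}
Indeed, \eqref{eq:triangle} holds because $\sqrt\phi$ is subadditive, and \eqref{eq:signs} holds because $\E_\sigma\phi(\sum_i\sigma_it_i)\le\min\{1,\sum_it_i^2\}\le\sum_i\phi(t_i)$.

A \emph{Young function} is an even convex function $M:X\to[0,\infty)$ that vanishes exactly at $\bzero$. The set $\{M\le1\}$ is the unit ball of a norm $\|\cdot\|_M$. We have $M(\bx)=1$ when $\|\bx\|_M=1$, and hence $M(\bx)\le\|\bx\|_M$ when $\|\bx\|_M\le1$.

\begin{definition}[Certificate]
For $K\ge1$, a \emph{$K$-certificate} on $X$ consists of a L\'evy function $\Phi$ and a Young function $M$ such that for all $\bx\in X$,
\begin{equation}\label{eq:cert}
\Phi(\bx/K)\le M(\bx)\qquad\text{and}\qquad\min\{1,M(\bx)\}\le\Phi(\bx).
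\end{equation}
\end{definition}

We now show that certificates give embeddings, and that any number of them can be combined.

\begin{lemma}[Sums of certificates]\label{lem:sum}
Let $(\Phi_i,M_i)$ be a $K$-certificate on $X_i$ for $i=1,2,\ldots$. There is a separable Banach space that contains every $(X_i,\|\cdot\|_{M_i})$ isometrically, embeds linearly into $L_p$ for every $p\in[0,1)$, and embeds into $L_{1/2}$ with distortion at most $64K$.
\end{lemma}
\begin{proof}
For a finitely supported sequence $\bx=(\bx_i)$ with $\bx_i\in X_i$, put $\Phi(\bx)=\sum_i\Phi_i(\bx_i)$ and $M(\bx)=\sum_iM_i(\bx_i)$. Then \eqref{eq:cert} still holds, since $\min\{1,\sum_iM_i\}\le\sum_i\min\{1,M_i\}$. Our space is the completion of these sequences under the norm with unit ball $\{M\le1\}$.

Let $\mu_i$ be the measure defining $\Phi_i$. Take independent Poisson processes $\Pi_i$ with intensities $\mu_i$, give each point $\xi$ an independent standard Gaussian weight $g_\xi$, and define the linear map
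\[G(\bx)=\sum_i\sum_{\xi\in\Pi_i}g_\xi\,\xi(\bx_i).\]
Then $\E\cos G(\bx)=e^{-\psi(\bx)}$, where $\psi(\bx)=\sum_i\int\big(1-e^{-\xi(\bx_i)^2/2}\big)\,d\mu_i(\xi)$. Since $\phi(t)/3\le1-e^{-t^2/2}\le\phi(t)$, we have $\Phi/3\le\psi\le\Phi$.

Let $\|\bx\|_M=1$. By \eqref{eq:cert}, $\psi(t\bx)\ge1/3$ for $t\ge1$, and $\psi(t\bx)\le M(Kt\bx)\le Kt$ for $0\le t\le1/K$. For $p\in(0,1)$, a change of variables gives a constant $c_p>0$ with $c_p|g|^p=\int_0^\infty(1-\cos tg)\,t^{-1-p}\,dt$ for all real $g$. Taking expectations and using $1-e^{-1/3}>1/4$, we get
\[\frac1{4p}\le c_p\,\E|G(\bx)|^p=\int_0^\infty\frac{1-e^{-\psi(t\bx)}}{t^{1+p}}\,dt\le\int_0^\infty\frac{\min\{1,Kt\}}{t^{1+p}}\,dt=\frac{K^p}{p(1-p)}.\]
So $G$ is an embedding into $L_p$ with distortion at most $K(4/(1-p))^{1/p}$, which is $64K$ for $p=1/2$. It is also an embedding into $L_0$, because $\E\cos G(\bx)\le e^{-1/3}$ whenever $\|\bx\|_M\ge1$. These embeddings extend to the completion by continuity.
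\end{proof}

Our basic example is the Huber loss and its truncation. For $0<2a\le b$, define
\[H_{a,b}(t)=\int_a^b\phi(t/\tau)\,d\tau,\qquad
H_a(t)=\int_a^\infty\phi(t/\tau)\,d\tau=\begin{cases}t^2/a&\text{if }|t|\le a,\\2|t|-a&\text{if }|t|\ge a.\end{cases}\]
For a vector $\bz$, we write $H_{a,b}(\bz)$ and $H_a(\bz)$ for the sums over its coordinates.

\begin{lemma}\label{lem:huber}
$H_{a,b}$ is a L\'evy function and $H_a$ is a $2$-Lipschitz Young function. Moreover:
\begin{enumerate}
\item $H_{a,b}(t)\le\min\{H_a(t),\,t^2/a,\,b\}$ and $|t|\le H_a(t)+a$ for all $t$.
\item $H_a(t)\le2H_{a,b}(t)$ if $|t|\le b/2$, and $H_{a,b}(t)\ge b/4$ if $|t|\ge b/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the second item needs an argument. For $|t|\le b/2$ we have $H_a(t)-H_{a,b}(t)=t^2/b$. This is at most $\frac12\min\{t^2/a,|t|\}\le\frac12H_a(t)$. For $|t|\ge b/2$, monotonicity gives $H_{a,b}(t)\ge\frac12H_a(b/2)=\frac12(b-a)\ge b/4$.
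\end{proof}

\section{Sketchable Norms That Escape a Given Host}
In this section, we prove \Cref{thm:main}. Fix an integer $d\ge2$. The construction depends on the host only through the choice of $d$, which we make at the end.

\subsection{The Amplification Step}
The following definition collects the invariants that we maintain.

\begin{definition}[System]\label{def:system}
Let $\theta,R\ge1$, and let $L\ge\max\{R,d\}$ be an integer. A \emph{$(\theta,R,L)$-system} consists of a finite-dimensional space $X$, a L\'evy function $\Phi$, a Young function $M$, and a list of test vectors $\bv_1,\ldots,\bv_k\in X$. Writing $\bV\bc=\sum_rc_r\bv_r$, we require for all $\bx\in X$ and $\bc\in\R^k$ that:
\begin{enumerate}
\item[(S1)] $\Phi(\bx)\le\theta M(\bx)$.
\item[(S2)] $\min\{R,M(\bx)\}\le6d\,\Phi(\bx)$.
\item[(S3)] $M(\bx+\bV\bc)\le M(\bx)+\|\bc\|_1$.
\item[(S4)] $\dim X\le L$, $k\le L$, $\Phi(\bx)\le L$, and $\Phi(\bV\bc)\le L\|\bc\|_1^2$.
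\end{enumerate}
\end{definition}

The procedure $\Amplify$ in \Cref{fig:amplify} performs one round.

\begin{figure}[!htb]
\begin{mdframed}
\textbf{Procedure $\Amplify$}, given a $(\theta,R,L)$-system with $R\ge6$:
\begin{enumerate}
\item \textbf{Blocks.} Set $N_j=L^{6j}$ for $j\in[d]$, $N=N_d$, $a=1/L$ and $b=NL$. For each $j\in[d]$, partition $\{j\}\times[N]$ into blocks of size $N_j$.
\item \textbf{Space.} An element $\bx\in X'$ consists of a vector $\by_B\in X$ for each block $B$ and a vector $\bz_{j,i}\in\R^k$ for each $(j,i)\in[d]\times[N]$, subject to $\sum_{(j,i)\in B}\bz_{j,i}=\bzero$ for each $B$. Its \emph{value} at $(j,i)\in B$ is $\bff_{j,i}=\by_B+\bV\bz_{j,i}$.
\item \textbf{Functions.} Define
\begin{align*}
\Phi'(\bx)&=\sum_{j,i}\frac1{N_j}\Big(\Phi(\bff_{j,i})+\frac1dH_{a,b}(\bz_{j,i})\Big),\\
M^\circ(\bx)&=\sum_{j,i}\frac1{N_j}\Big(M(\bff_{j,i})+\frac1dH_a(\bz_{j,i})\Big).
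\end{align*}
\item \textbf{Spikes.} For $(j,i)\in B$ and $r\in[k]$, the spike $\bu_{j,i,r}\in X'$ has $\by_B=\bv_r$, $\bz_{j,i}=(N_j-1)\be_r$, and $\bz_{j,i'}=-\be_r$ for the other $(j,i')\in B$. It is zero on all other blocks.
\item \textbf{Test vectors.} For $i\in[N]$, $r\in[k]$ and $\sigma\in\{\pm1\}^d$, set $\bv'_{i,r,\sigma}=\frac16\sum_{j=1}^d\sigma_j\bu_{j,i,r}$. Write $\bV'\bt=\sum_{i,r,\sigma}t_{i,r,\sigma}\bv'_{i,r,\sigma}$.
\item \textbf{Output.} Return $X'$, $\Phi'$, the new test vectors, and
\[M'(\bx)=\inf_{\bt}\big\{M^\circ(\bx-\bV'\bt)+\|\bt\|_1\big\}.\]
\end{enumerate}
\end{mdframed}
\caption{One round of the construction.}
\label{fig:amplify}
\end{figure}

\paragraph{Copies of the old space.}
For a block $B$, let $\iota_B:X\to X'$ be the linear map that places its argument in $\by_B$ and sets all other components to zero. Directly from the definitions,
\begin{equation}\label{eq:copies}
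\Phi'(\iota_B\by)=\Phi(\by)\qquad\text{and}\qquad\frac1{|B|}\sum_{(j,i)\in B}\bu_{j,i,r}=\iota_B\bv_r.
\end{equation}

\paragraph{Combinations of the new test vectors.}
Given a coefficient vector $\bt$, define
\[\lambda_i=\frac16\sum_{r,\sigma}|t_{i,r,\sigma}|,\qquad\bc_{j,i}=\frac16\sum_{r,\sigma}\sigma_j\,t_{i,r,\sigma}\,\be_r.\]
Then $\sum_i\lambda_i=\frac16\|\bt\|_1$, and $\|\bc_{j,i}\|_1\le\lambda_i$ for every $j$. The spike $\bu_{j,i,r}$ has value $N_j\bv_r$ at $(j,i)$ and value $\bzero$ elsewhere. Hence the value and the $\bz$-component of $\bV'\bt$ at $(j,i)\in B$ are
\begin{equation}\label{eq:combination}
\widetilde\bff_{j,i}=N_j\bV\bc_{j,i},\qquad\widetilde\bz_{j,i}=N_j\bc_{j,i}-\sum_{(j,i')\in B}\bc_{j,i'}.
\end{equation}

\subsection{Analysis of One Round}
Set $\theta'=(1+1/L)\theta$, $R'=R/6$ and $L'=N^3=L^{18d}$. We first show that the new test vectors are cheap for $\Phi'$, even when they are added to an arbitrary vector.

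\begin{lemma}[Upper bound]\label{lem:upper}
For all $\bx\in X'$ and all $\bt$, we have $\Phi'(\bx+\bV'\bt)\le\theta'\big(M^\circ(\bx)+\|\bt\|_1\big)$.
\end{lemma}
\begin{proof}
Let $\bff_{j,i}$ and $\bz_{j,i}$ refer to $\bx$. Fix $i$, and put
\[P_j=\frac1{N_j}\Phi\big(\bff_{j,i}+N_j\bV\bc_{j,i}\big),\qquad\rho_j=N_j\lambda_i.\]
We bound $P_j$ according to the size of $\rho_j$.
\begin{enumerate}
\item If $\rho_j\ge L^2$, then (S4) gives $P_j\le L/N_j=L\lambda_i/\rho_j\le\lambda_i/d$.
\item If $\rho_j\le L^{-4}$, then \eqref{eq:triangle}, (S4) and (S1) give
\[P_j\le\frac{(1+1/L)\,\Phi(\bff_{j,i})+2L\cdot L\rho_j^2}{N_j}\le\frac{\theta'M(\bff_{j,i})}{N_j}+2L^2\rho_j\lambda_i\le\frac{\theta'M(\bff_{j,i})}{N_j}+\frac{\lambda_i}d.\]
\item If $L^{-4}<\rho_j<L^2$, then (S1) and (S3) give $P_j\le\theta M(\bff_{j,i})/N_j+\theta\lambda_i$.
\end{enumerate}
Since $\rho_{j+1}=L^6\rho_j$, the third case occurs for at most one $j$. Therefore
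\begin{equation}\label{eq:oldpart}
\sum_jP_j\le\theta'\sum_j\frac{M(\bff_{j,i})}{N_j}+(\theta+1)\lambda_i.
\end{equation}
We turn to the Huber terms. By \eqref{eq:combination},
\[\sum_{j,i}\frac{\|\widetilde\bz_{j,i}\|_1}{N_j}\le2\sum_{j,i}\|\bc_{j,i}\|_1\le2d\sum_i\lambda_i.\]
Since $H_{a,b}\le H_a$ and $H_a$ is $2$-Lipschitz,
\begin{equation}\label{eq:newpart}
\sum_{j,i}\frac{H_{a,b}(\bz_{j,i}+\widetilde\bz_{j,i})}{dN_j}\le\sum_{j,i}\frac{H_a(\bz_{j,i})}{dN_j}+4\sum_i\lambda_i.
\end{equation}
Summing \eqref{eq:oldpart} over $i$ and adding \eqref{eq:newpart} gives $\Phi'(\bx+\bV'\bt)\le\theta'M^\circ(\bx)+\frac{\theta+5}6\|\bt\|_1$. The lemma follows because $\frac{\theta+5}6\le\theta\le\theta'$.
\end{proof}

Next, we show that (S2) is inherited with exactly the same constant.

\begin{lemma}[Lower bound]\label{lem:lower}
For all $\bx\in X'$, we have $\min\{R',M^\circ(\bx)\}\le6d\,\Phi'(\bx)$.
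\end{lemma}
\begin{proof}
Write $h_{j,i}=H_{a,b}(\bz_{j,i})$. We may assume that
\begin{equation}\label{eq:small}
6d\,\Phi'(\bx)=\sum_{j,i}\frac{6d\,\Phi(\bff_{j,i})+6h_{j,i}}{N_j}<R'.
\end{equation}
Then $h_{j,i}<R'N/6<b/4$. By \Cref{lem:huber}, every coordinate of every $\bz_{j,i}$ is at most $b/2$ in absolute value. Using the same lemma and $ka\le1$, we get
\begin{equation}\label{eq:huberbounds}
H_a(\bz_{j,i})\le2h_{j,i},\qquad\|\bz_{j,i}\|_1\le2h_{j,i}+1.
\end{equation}

Fix a block $B$. Its contribution to \eqref{eq:small} is an average over $B$, so some $(j,i_0)\in B$ has $6d\,\Phi(\bff_{j,i_0})+6h_{j,i_0}<R'$. As $R'<R$, (S2) gives $M(\bff_{j,i_0})\le6d\,\Phi(\bff_{j,i_0})$. By (S3) and \eqref{eq:huberbounds},
\[M(\by_B)\le M(\bff_{j,i_0})+\|\bz_{j,i_0}\|_1\le R'+1.\]
Applying (S3) again, and recalling that $R'\ge1$, every $(j,i)\in B$ satisfies
\[M(\bff_{j,i})\le R'+2+2h_{j,i}\le\frac R2+2h_{j,i}.\]
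If $M(\bff_{j,i})>R$, this inequality implies $M(\bff_{j,i})\le4h_{j,i}$. Otherwise, (S2) gives $M(\bff_{j,i})\le6d\,\Phi(\bff_{j,i})$. In both cases, \eqref{eq:huberbounds} yields
\[M(\bff_{j,i})+\frac1dH_a(\bz_{j,i})\le6d\,\Phi(\bff_{j,i})+6h_{j,i}.\]
Dividing by $N_j$ and summing over all $(j,i)$ gives $M^\circ(\bx)\le6d\,\Phi'(\bx)$.
\end{proof}

\begin{lemma}\label{lem:system}
The output of $\Amplify$ is a $(\theta',R',L')$-system.
\end{lemma}
\begin{proof}
The function $\Phi'$ is a nonnegative combination of L\'evy functions composed with linear maps, so it is a L\'evy function. The function $M'$ is obtained by minimizing an even, nonnegative, jointly convex function over $\bt$. It is therefore even and convex, and $0\le M'\le M^\circ$. Property (S3) holds by the definition of $M'$. Property (S1) follows from \Cref{lem:upper}, and (S2) follows from \Cref{lem:lower}.

We check that $M'$ vanishes only at zero. If $M'(\bx)=0$, then $\Phi'(\bx)=0$ by (S1). Hence every $\bz_{j,i}$ is zero and $\Phi(\by_B)=0$ for every $B$. By (S2) for the input system, every $\by_B$ is zero.

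It remains to verify (S4). We have $\dim X'\le dNL$, and there are $Nk2^d$ test vectors. Since $\sum_j1/N_j\le1$, we have $\Phi'\le N(L+kb)\le2N^2L^2$. For the last bound, note from \eqref{eq:combination} that $\widetilde\bz_{j,i}$ is obtained from $N_j\bc_{j,i}$ by subtracting the mean over the block, which does not increase the sum of squares. Using (S4) and $H_{a,b}(t)\le Lt^2$, we get
\[\Phi'(\bV'\bt)\le2L\sum_{j,i}N_j\|\bc_{j,i}\|_1^2\le2dNL\,\|\bt\|_1^2.\]
All four constants are at most $N^3=L'$.
\end{proof}

Finally, we show that a host must stretch the test vectors. For a linear map $T$ defined on a system, let $\alpha(T)$ be the average of $\|T\bv\|$ over its list of test vectors.

\begin{lemma}[Growth in the host]\label{lem:growth}
Let $U$ have cotype $q$ with constant $C_U$, and let $T:X'\to U$ be linear. Then there is a block $B$ such that
\[\alpha(T)\ge\frac{d^{1/q}}{6C_U}\cdot\alpha(T\circ\iota_B).\]
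\end{lemma}
\begin{proof}
Let $j\in[d]$, $i\in[N]$, $r\in[k]$ and $\sigma$ be independent and uniform. By \eqref{eq:cotype} and the power mean inequality,
\[\alpha(T)=\frac16\,\E_{i,r}\,\E_\sigma\Big\|\sum_{j=1}^d\sigma_jT\bu_{j,i,r}\Big\|\ge\frac{d^{1/q}}{6C_U}\,\E_{j,i,r}\|T\bu_{j,i,r}\|.\]
Condition on the block $B$ that contains $(j,i)$. By \eqref{eq:copies} and the triangle inequality in $U$, the conditional expectation of $\|T\bu_{j,i,r}\|$ is at least $\E_r\|T\iota_B\bv_r\|=\alpha(T\circ\iota_B)$. Choose $B$ to minimize this quantity.
\end{proof}

\subsection{Iterating the Construction}

\begin{lemma}\label{lem:iterate}
For all $d\ge2$ and $m\ge1$, there is a space $X_m$ with a $12d$-certificate such that $\log_2\dim X_m\le4d(36d)^m$. Under the norm of this certificate, every linear embedding of $X_m$ into a Banach space of cotype $q$ with constant $C_U$ has distortion at least
\[\frac18\left(\frac{d^{1/q}}{6C_U}\right)^m.\]
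\end{lemma}
\begin{proof}
Set $R_0=6^m$ and $L_0=d\cdot6^m$. Start with $X_0=\R$, $\Phi_0=H_{1,R_0}$, $M_0=H_1$, and the single test vector $\frac12$. By \Cref{lem:huber}, this is a $(1,R_0,L_0)$-system.

Apply $\Amplify$ $m$ times. By \Cref{lem:system}, we obtain a $(\theta,1,L)$-system on a space $X_m$, with functions $\Phi$ and $M$, where
\[\theta\le(1+6^{-m})^m\le2,\qquad\log_2L=(18d)^m\log_2L_0\le(18d)^m(d+3m)\le4d(36d)^m.\]
By (S1) and convexity, $6d\,\Phi(\bx/(12d))\le12d\,M(\bx/(12d))\le M(\bx)$. Together with (S2), this shows that $(6d\,\Phi,M)$ is a $12d$-certificate.

Now let $T:X_m\to U$ be linear with $\|\bx\|_M\le\|T\bx\|\le D\|\bx\|_M$. By (S3), every test vector has $M(\bv)\le1$, so $\alpha(T)\le D$. Applying \Cref{lem:growth} once for each round gives a linear map $\iota:\R\to X_m$, a composition of maps $\iota_B$, such that
\[D\ge\left(\frac{d^{1/q}}{6C_U}\right)^m\big\|T\iota(\tfrac12)\big\|\ge\frac12\left(\frac{d^{1/q}}{6C_U}\right)^m\|\iota(1)\|_M.\]
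By \eqref{eq:copies}, $\Phi(\iota(1))=\Phi_0(1)=1-1/R_0\ge\frac12$. Then (S1) gives $M(\iota(1))\ge\frac14$, and hence $\|\iota(1)\|_M\ge\frac14$.
\end{proof}

We can now prove our first main result.

\thmmain*
\begin{proof}
Since $\beta<1/q$, we can fix $d\ge2$ with $d^{1/q}/(6C_U)\ge(36d)^\beta$. Let $\calX$ be the space obtained by applying \Cref{lem:sum} to the spaces $X_1,X_2,\ldots$ of \Cref{lem:iterate}. The first claim holds with $K=768d$, by \Cref{lem:sum} and \Cref{thm:akr}.

For the second claim, we prove the bound
\[\frac18\left(\frac{\log_2n}{144d^2}\right)^\beta.\]
It is trivial if $\log_2n<144d^2$. Otherwise, let $m\ge1$ be the largest integer with $4d(36d)^m\le\log_2n$, so that $(36d)^m>\log_2n/(144d^2)$. Take any $n$-dimensional subspace of $\calX$ that contains $X_m$. By \Cref{lem:iterate}, each of its linear embeddings into a space satisfying \eqref{eq:cotype} has distortion at least $\frac18(36d)^{m\beta}$. By \Cref{thm:hm}, the same bound holds for arbitrary embeddings.
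\end{proof}

\section{Hosts for a Fixed Sketch Quality}
In this section, we prove a converse to \Cref{lem:sum}. Together with \Cref{thm:akr}, it shows that certificates characterize sketchable norms. The main step makes the L\'evy function of a stable sketch approximately convex on the unit ball.

We call a random vector \emph{admissible} if it takes finitely many values, all in the unit ball.

\begin{lemma}[Removing violations of convexity]\label{lem:removal}
For every $X\in\calS_K$, there are a number $1\le\kappa=\O{K}$ and a L\'evy function $\Psi\le1$ on $X$ such that:
\begin{enumerate}
\item $\Psi(\bx)\ge\frac14\phi(\|\bx\|)$ for all $\bx\in X$.
\item $\Psi(\E\bY/\kappa)\le48\,\E\Psi(\bY)$ for every admissible $\bY$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T:X\to L_{1/2}$ be linear with $\|\bx\|\le\|T\bx\|_{1/2}\le K\|\bx\|$. As in the stable sketch~\cite{Ind06}, there is a random $\xi\in X^*$ such that $\xi(\bx)$ is distributed as $\|T\bx\|_{1/2}$ times a standard symmetric $\frac12$-stable variable. After multiplying $\xi$ by an absolute constant, there is an absolute constant $C_0\ge1$ such that for all $\bx$,
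\begin{equation}\label{eq:stable}
\PPr{|\xi(\bx)|\ge\|\bx\|}\ge\frac34,\qquad\PPr{|\xi(\bx)|>C_0K\|\bx\|}\le10^{-3}.
\end{equation}
Set $\kappa=10^5C_0K$. For a Borel weight $w:X^*\to[0,1]$, define $|w|=\E\,w(\xi)$ and the L\'evy function $\Psi_w(\bx)=\E[w(\xi)\,\phi(\xi(\bx))]$. By \eqref{eq:stable}, $\Psi_w$ has the first property whenever $|w|\ge\frac12$. Call an admissible $\bY$ \emph{bad for $w$} if $\Psi_w(\E\bY/\kappa)>48\,\E\Psi_w(\bY)$. It suffices to find $w$ with $|w|\ge\frac12$ for which nothing is bad.

\paragraph{The removal process.}
Start with $w_0=1$. At step $i$, stop if nothing is bad for $w_{i-1}$. Otherwise, let $\delta_i>0$ be the supremum of $\Psi_{w_{i-1}}(\E\bY/\kappa)$ over all bad $\bY$. Choose a bad $\bY_i$ that attains at least $\delta_i/2$, let $\by_i=\E\bY_i$, and set
\[w_i(\xi)=w_{i-1}(\xi)\big(1-\phi(\xi(\by_i)/\kappa)\big).\]
Since $\|\by_i\|\le1$, \eqref{eq:stable} gives
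\begin{equation}\label{eq:step}
|w_{i-1}|-|w_i|=\Psi_{w_{i-1}}(\by_i/\kappa)\le10^{-3}+(C_0K/\kappa)^2\le\frac14.
\end{equation}

\paragraph{Most of the weight survives.}
We claim that $|w_i|>\frac34$ for all $i$. If not, let $N$ be the first index with $|w_N|\le\frac34$. By \eqref{eq:step}, $|w_N|\ge\frac12$. Take $\bY_1,\ldots,\bY_N$, $\sigma$ and $\xi$ to be independent, and let $\Sigma=\sum_{i\le N}\sigma_i\bY_i$. Using \eqref{eq:signs}, the inequality $w_N\le w_{i-1}$, and the badness of $\bY_i$, we get
\[\E\Psi_{w_N}(\Sigma)\le\sum_{i\le N}\E\Psi_{w_{i-1}}(\bY_i)\le\frac1{48}\sum_{i\le N}\big(|w_{i-1}|-|w_i|\big)\le\frac1{96}.\]
As $\Psi_{w_N}\ge\frac14$ outside the unit ball, $\PPr{\|\Sigma\|>1}\le\frac1{24}$. By \Cref{thm:hj}, $\E\|\Sigma\|\le12$. Let $\by_\sigma=\sum_{i\le N}\sigma_i\by_i=\E[\Sigma\mid\sigma]$. Convexity of the norm gives $\E\|\by_\sigma\|\le12$. By Markov's inequality and \eqref{eq:stable},
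\[\PPr{|\xi(\by_\sigma)|>12000\,C_0K}\le2\cdot10^{-3}.\]
Let $Q=(\sum_{i\le N}\xi(\by_i)^2)^{1/2}$. Given $\xi$, the variable $\xi(\by_\sigma)$ has second moment $Q^2$ and fourth moment at most $3Q^4$. By the Paley--Zygmund inequality, its absolute value is at least $Q/2$ with probability at least $\frac3{16}$. Hence
\[\PPr{Q>24000\,C_0K}\le\frac{16}3\cdot2\cdot10^{-3}<0.011.\]
On the other hand, the definition of the weights gives $1-w_N(\xi)\le\min\{1,Q^2/\kappa^2\}$. Therefore $1-|w_N|\le0.011+0.24^2<\frac14$, which contradicts the choice of $N$.

\paragraph{Passing to the limit.}
If the process stops, we are done. Otherwise, the weights decrease pointwise to a weight $w$ with $|w|\ge\frac34$. Since $\sum_i\delta_i/2\le1$, we have $\delta_i\to0$. Suppose that some $\bY$ is bad for $w$. By dominated convergence, it is bad for $w_{i-1}$ for all large $i$. Then $\delta_i\ge\Psi_{w_{i-1}}(\E\bY/\kappa)\ge\Psi_w(\E\bY/\kappa)>0$ for all large $i$, a contradiction. So we may take $\Psi=\Psi_w$.
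\end{proof}

\begin{lemma}[Existence of certificates]\label{lem:exists}
Every $X\in\calS_K$ has an $\O{K}$-certificate $(\Phi,M)$ with $\frac12\|\bx\|\le\|\bx\|_M\le\|\bx\|$ for all $\bx\in X$.
\end{lemma}
\begin{proof}
Take $\Psi$ and $\kappa$ from \Cref{lem:removal}, and define $\Phi=4\Psi$ and
\[M(\bx)=\inf\big\{\E\Psi(\bY)+\|\bx-\E\bY\|\ :\ \bY\text{ admissible}\big\}.\]
The function $M$ is even. It is convex because a mixture of admissible vectors is admissible. Also $\|\bx\|-1\le M(\bx)\le\|\bx\|$, so $\{M\le1\}$ lies between the unit ball and twice the unit ball.

If $\|\bx\|\le1$, the choice $\bY=\bx$ gives $M(\bx)\le\Psi(\bx)$. If $\|\bx\|\ge1$, then $\Phi(\bx)\ge1$. Thus $\min\{1,M\}\le\Phi$.

For the other inequality, we first note that $\Psi(\bz/\kappa)\le48\|\bz\|$ for all $\bz$. When $\|\bz\|\ge1$, this holds since $\Psi\le1$. When $0<\|\bz\|<1$, apply \Cref{lem:removal} to the vector $\bY$ that equals $\bz/\|\bz\|$ with probability $\|\bz\|$ and is zero otherwise. Now \eqref{eq:triangle} with $L=1$ gives, for every admissible $\bY$,
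\[\Psi(\bx/\kappa)\le2\Psi(\E\bY/\kappa)+2\Psi\big((\bx-\E\bY)/\kappa\big)\le96\big(\E\Psi(\bY)+\|\bx-\E\bY\|\big).\]
Hence $\Phi(\bx/\kappa)\le384M(\bx)$. In particular, $M$ vanishes only at zero. By convexity, $\Phi(\bx/(384\kappa))\le384M(\bx/384)\le M(\bx)$, so $(\Phi,M)$ is a $384\kappa$-certificate.
\end{proof}

\thmhost*
\begin{proof}
The normed spaces of a given dimension form a compact metric space under the logarithm of the Banach--Mazur distance. So there is a sequence $X_1,X_2,\ldots$ in $\calS_K$ such that every member of $\calS_K$ is isomorphic to some $X_i$ with distortion at most $\frac32$. Give each $X_i$ the certificate from \Cref{lem:exists}, which changes its norm by a factor of at most $2$. Let $U_K$ be the space given by \Cref{lem:sum}.
\end{proof}

\section{Applications}

\subsection{Classification and Hierarchy of Hosts}

\corclass*
\begin{proof}
One direction is trivial. For the other, suppose that $U$ hosts every sketchable family. By \Cref{thm:main}, it does not have finite cotype. By \Cref{thm:mp}, it contains every $\ell_\infty^k$ with distortion $2$. Every finite-dimensional normed space embeds into some $\ell_\infty^k$ with distortion $2$, by taking a net in the unit sphere of its dual.
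\end{proof}

\corhier*
\begin{proof}
The first statement is \Cref{thm:host}. For the second, let $f_1,\ldots,f_d\in L_{1/2}$. Jensen's inequality, Khintchine's inequality, and the reverse Minkowski inequality in $L_{1/4}$ give an absolute constant $C_1\ge1$ with
\[C_1\,\E_\sigma\Big\|\sum_j\sigma_jf_j\Big\|_{1/2}\ge\Big\|\Big(\sum_jf_j^2\Big)^{1/2}\Big\|_{1/2}\ge\Big(\sum_j\|f_j\|_{1/2}^2\Big)^{1/2}.\]
So a Banach space $U$ that embeds into $L_{1/2}$ with distortion $K$ has cotype $2$ with constant $C_1K$. Take $d=\lceil(12C_1K)^2\rceil$. The spaces $X_m$ of \Cref{lem:iterate} belong to $\calS_{768d}$ by \Cref{lem:sum}, and they need distortion at least $2^m/8$ to embed into $U$.
\end{proof}

\subsection{Adversarially Robust Streaming}
We use the following result, together with the rounding argument from the same paper.

\begin{theorem}[{\cite[Theorem 1.2]{GLWYZ26b}}]\label{thm:robustfp}
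There is an adversarially robust turnstile algorithm that, with high probability, approximates $F_{1/2}(\by)=\sum_i|y_i|^{1/2}$ within a factor of $2$ at all times, for $\by\in\mathbb{Z}^N$ and streams of length $\poly(N)$, using $\polylog(N)$ bits.
\end{theorem}

\corrobust*
\begin{proof}
Take the $n$-dimensional spaces from \Cref{thm:main}, and identify each with $\R^n$ through an Auerbach basis. Then $\|\be_i\|=1$ and $\|\bx\|_\infty\le\|\bx\|$. Every $n$-dimensional subspace of $L_{1/2}$ embeds into $\ell_{1/2}^N$ with distortion $2$ for some $n\le N\le\poly(n)$~\cite{Zva00}. This gives an $N\times n$ matrix $\bA$ with $\|\bx\|\le\|\bA\bx\|_{1/2}\le2K\|\bx\|$. Its entries are at most $2K$ in absolute value.

Round the entries to multiples of $\nu=1/(4nN^2)$, and use the resulting matrix $\widetilde\bA$ as the advice. Then
\[F_{1/2}\big((\bA-\widetilde\bA)\bx\big)\le N(n\nu\|\bx\|)^{1/2}=\tfrac12\|\bx\|^{1/2}.\]
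Since $F_{1/2}$ is subadditive, $\frac12\|\bx\|^{1/2}\le F_{1/2}(\widetilde\bA\bx)\le(\sqrt{2K}+\frac12)\|\bx\|^{1/2}$. Each unit update to $\bx$ amounts to $\poly(n)$ unit updates to the integer vector $\widetilde\bA\bx/\nu$, and an adaptive adversary for the first stream induces one for the second. We run the algorithm of \Cref{thm:robustfp} on the second stream. Squaring its output and multiplying by $\nu$ gives an $\O{K}$-approximation to $\|\bx\|$.
\end{proof}

\end{document}
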